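# The Limits of the Modified Bellman Update for Cooperative Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Cooperative Inverse Reinforcement Learning (CIRL), a robot assists a human whose reward parameter it does not know. Malik et al. (2018) gave a modified Bellman update for CIRL that avoids enumerating the human's decision rules. We study how much value $N$ applications of this update can secure, however they are chosen. We consider finite-horizon games with a rational human, payoffs in $[0,1]$, $k$ reward parameters, polynomially many states and actions, and optimal value at least $0.9$. For $(\ln k)^3\le\ln N\le\sqrt k$, the worst-case answer is
$$k^{-\Theta(1/\ln\ln N)}.$$
Thus $\exp(k^{\Omega(1)})$ updates are necessary and sufficient to retain a constant value in these games. The impossibility result is unconditional and uses two actions per player. It bounds the value function computed by point-based value iteration for every choice of belief points. The matching result is an existence theorem: the robot forgets most of what the human has told it and resamples the rest.

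## 1 Introduction

A robot that is unsure what its user wants must learn from her behavior, and must keep track of what it has learned. CIRL (Hadfield-Menell et al., 2016) models this as a game between a human **H** and a robot **R**. They share a reward, but only **H** knows its parameter $\theta\in\Theta$.

Malik et al. (2018) observed that **H**'s best response can be computed inside the Bellman update. This removes a factor exponential in $k=|\Theta|$ from each step of value iteration. It leaves open how many updates are needed. Their error bound for point-based value iteration (PBVI) depends on how densely the belief points cover the belief space, and a dense cover can be exponentially large in $k$. One might hope that better belief points or better pruning would remove this second exponential.

A cooking task shows the obstacle. Ingredients pass on a conveyor and are only occasionally in stock. **R** can make a limited number of offers, and **H** takes the ingredient she wants. A robot that remembers what she has declined never wastes an offer. A robot with a small plan cannot remember, so it either repeats itself or misses its chances. We show that this loss compounds over a recipe, and that no game of comparable size and value is much worse.

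All results concern finite-horizon games with payoffs in $[0,1]$ and, unless stated otherwise, a rational human. We make three contributions.

**1. A Lower Bound.** We construct polynomial-size games whose optimal value is close to 1. For each fixed $d$, exceeding value $2^{-d/2}$ by a constant takes $\exp(\Omega(k^{1/d}))$ updates. With growing $d$, polynomially many updates yield only value $k^{-\Omega(1/\ln\ln k)}$.

**2. A Matching Construction.** For each fixed $d$, every polynomial-size game with optimal value $V^*$ has a plan of value at least $V^*(V^*/2)^{2d}$ built from $\exp(O(k^{1/(d+1)}\ln k))$ updates. For $V^*\ge0.9$ and $(\ln k)^3\le\ln N\le\sqrt k$, our two bounds agree up to a constant factor in the exponent. We do not give an efficient method for finding this plan.

**3. Implications.** The construction depends on **H** adapting to **R**'s plan. If her policy is fixed, as in Inverse Reinforcement Learning (IRL), plans of a size that guarantees constant value in CIRL can have vanishing value.

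## 2 Background

### 2.1 CIRL Games

A game has a finite set $X$ of observable world states, an initial state $x_0$, finite action sets $\mathcal A^H$ and $\mathcal A^R$, and transitions $T(x'\mid x,a,a^R)$, where $a$ is **H**'s action. The world state includes the time, and every play reaches a terminal state. The parameter $\theta$ is drawn from a prior $b$ and shown to **H**. **R** observes the world states and **H**'s actions. At a terminal state $x$, both receive $r(x,\theta)\in[0,1]$. We write $V^*$ for the optimal expected payoff.

Terminal payoffs also cover per-step rewards in $[0,1]$ with discount $\gamma$. End the game at an independent time $t$, chosen with probability proportional to $\gamma^t$, and pay that step's reward. This adds a terminal copy of each state and divides the value by $\sum_t\gamma^t$.

### 2.2 The Modified Bellman Update

A *plan graph* is a finite set of nodes, each attached to a world state, with a root at $x_0$. A node $u$ at a nonterminal state $x$ specifies a robot action $a^R_u$ and, for each possible observation $(a,x')$, a successor $v_u(a,x')$ at $x'$. Its $\alpha$-vector is given by the modified Bellman update (Malik et al., 2018, Eq. 3):
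$$\alpha_u(\theta)=\max_{a\in\mathcal A^H}\sum_{x'}T(x'\mid x,a,a^R_u)\,\alpha_{v_u(a,x')}(\theta).\tag{1}$$
At terminal nodes, $\alpha_u(\theta)=r(x,\theta)$. Thus $\alpha_u(\theta)$ is the payoff when **H** best responds to the graph. The graph's value is $b\cdot\alpha_{\rm root}$.

**Let $V_N$ be the largest value of a plan graph with at most $N$ nodes**, or 0 if there is none.

A solver that builds its vectors by (1) builds a plan graph, so $V_N$ bounds the value that it computes. Malik et al. index a vector by $X\times\Theta$, so one of their vectors corresponds to at most $|X|$ of our nodes. This factor does not affect our asymptotic conclusions.

PBVI (Pineau et al., 2003) is such a solver. By PBVI we mean the algorithm that processes a set of state–belief points backward in time. At each point it keeps the best vector that (1) produces from the vectors already computed. With ideal points, it attains $V_N$.

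**Proposition 1.** *If a plan graph with at most $N$ nodes exists, then some set of at most $N$ points makes PBVI compute value $V_N$.*

Appendix A contains the proofs of all numbered results.

## 3 A Lower Bound on the Number of Updates

### 3.1 The Conveyor Game

The game has integer parameters $d,m,q$ and a probability $p$. A recipe fills each of $d$ slots with one of $m$ ingredients. So $\Theta=[m]^d$, and the prior is uniform. The slots are filled in order, one per *stage*.

- A stage has up to $q$ *laps*. A lap consists of an empty step followed by one step for each ingredient $1,\dots,m$.
- At its step, an ingredient is in stock with probability $p$, independently of everything else. The world state displays this bit during that step only.
- **R** chooses *offer* or *skip*. An offer is *valid* if the current ingredient is in stock and fewer than $m$ valid offers have been made in this stage.
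- **H** chooses *take* or *wait*. Taking a valid offer fills the slot and starts the next stage immediately.
- Taking at any other time spoils the meal. So does finishing $q$ laps without taking.

The payoff is 1 if the filled slots spell $\theta$, and 0 otherwise. The world state records the time, the filled slots, the position in the stage, the number of valid offers and the current stock bit. It does not record which ingredients were declined. For $m\ge2$, there are $O(dq^2m^3k)$ world states.

### 3.2 The Cost of Forgetting

**Theorem 1.** *Let $d\ge1$, $m\ge2$ and $0<\varepsilon\le1/3$. Set $q=\lceil2\ln^2(d/\varepsilon)/\varepsilon\rceil$ and $p=\ln(d/\varepsilon)/q$. The conveyor game, which has $k=m^d$ recipes, satisfies*
$$V^*\ge1-\varepsilon,\qquad V_N\le(1/2+\varepsilon)^{d/2}\quad\text{whenever }\ln N\le\varepsilon m/q.$$

Taking $d=1$ and $\varepsilon=0.02$ shows that error at most $1/4$ already requires $2^{\Omega(k)}$ updates, wherever the belief points are placed.

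For larger $d$, one cannot simply multiply the losses of separate stages. If **R** offers an ingredient several times, **H** can signal the rest of her recipe by choosing which offer to take. The proof therefore tracks the mean *square* of the $\alpha$-vectors. This quantity contracts by a factor $1/2+\varepsilon$ at each stage, whatever signaling convention the players use.

## 4 A Matching Construction

### 4.1 Candidate Sets

For $S\subseteq\Theta$, let $W(x,S)$ be the maximum of $\sum_{\theta\in S}b(\theta)\alpha(\theta)$ over all plans starting at $x$. Choosing an action for each $\theta\in S$ amounts to partitioning $S$. Since successors can be chosen independently, (1) gives
$$W(x,S)=\max_{a^R}\ \max_{S=\bigsqcup_aS_a}\ \sum_{a,x'}T(x'\mid x,a,a^R)\,W(x',S_a).\tag{2}$$

Fix a maximizer for every *pair* $z=(x,S)$. In a *step* from $z$, the robot plays the chosen action, observes $(a,x')$, and moves to $(x',S_a)$. The human *complies* if she plays the action $a$ with $\theta\in S_a$. Taking steps from $(x_0,\Theta)$ with a complying human earns $V^*$. This plan may visit exponentially many sets, and we now compress it.

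### 4.2 Forgetting and Resampling

Fix an integer $L\ge2$. Suppose $|S|\ge L^j$. Call an action $a$ *$j$-main* at $(x,S)$ if
$$\lfloor|S_a|/L^j\rfloor=\lfloor|S|/L^j\rfloor.$$
There is at most one such action, since its part contains more than half of $S$. A $(j-1)$-main action is also $j$-main. Call the pair a *$j$-end* if $x$ is terminal or no action is $j$-main.

Starting from $z$, take steps with $j$-main actions until the first $j$-end, which may be $z$ itself. Let $\mu_j(z,\cdot)$ be the distribution of that end.

For every triple $(j,z,x)$ such that this end has world state $x$ with positive probability, independently draw a set
$$\Phi(j,z,x)\sim\mu_j(z,\cdot\mid\text{world state }x).$$
The table $\Phi$ is drawn once and becomes part of the plan.

```
Algorithm 1: The forgetful robot.  z = (x,S) is the current pair.

MAIN
  z ← (x0, Θ)
  loop
    z ← BLOCK(⌊log_L |S|⌋, z)
    if x is terminal: stop
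    take a step

BLOCK(j, z0)
  z ← z0
  loop
    if j ≥ 1: z ← BLOCK(j−1, z)
    if z is a j-end: return (x, Φ(j, z0, x))
    take a step
    if H's action was not j-main:
      abandon all open calls and restart MAIN's loop from z
```

If a step produces an empty set, **R** plays a fixed action from then on.

When a call returns, **R** forgets everything that happened inside it except the final world state, and substitutes a plausible candidate set. This may remove the true $\theta$. We charge that risk to the probability that **H** would have caused the call to be abandoned. She can do so only once per level, so the loss does not grow with the horizon.

**Theorem 2.** *Consider any game as in Section 2.1 and any integer $L\ge2$. Let $n=\max\{2,k,|X|,|\mathcal A^H|\}$ and $d=\lfloor\log_Lk\rfloor$. If $N\ge n^{(8d+4)L}$, then for every $\lambda\in(0,1)$,*
$$V_N\ge V^*\big((1-\lambda)V^*\big)^{d/\lambda}.$$
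*In particular, $V_N\ge V^*(V^*/2)^{2d}$.*

### 4.3 The Trade-off

Let $F_\varepsilon(k,N)$ be the infimum of $V_N$ over games with at most $k$ reward parameters, at most $k^5$ world states and human actions, and $V^*\ge1-\varepsilon$.

**Theorem 3.**

*(a) There are absolute constants $c_1,c_2>0$ such that, for all large $k$ and $(\ln k)^3\le\ln N\le\sqrt k$,*
$$k^{-c_1/\ln\ln N}\le F_{0.1}(k,N)\le k^{-c_2/\ln\ln N}.$$
*The right inequality holds throughout $\ln k\le\ln N\le\sqrt k$.*

*(b) Fix an integer $d\ge1$, an exponent $\beta\in(\frac1{d+1},\frac1d)$ and $\delta>0$. For every sufficiently small $\varepsilon>0$ and all sufficiently large $k$,*
$$e^{-d}-\delta\le F_\varepsilon\big(k,\lceil\exp(k^\beta)\rceil\big)\le2^{-d/2}+\delta.$$

## 5 Related Work

**CIRL Algorithms.** The closest work is that of Malik et al. (2018), whose update we count. Ananthakrishnan et al. (2026) study repeated assistance games in which each round has one human move and one robot move. They show that $1-1/e$ is the best efficiently attainable approximation factor unless $\mathsf{RP}=\mathsf{NP}$. Their barrier applies to all efficient algorithms, and concerns finding a plan that is itself small. Ours is unconditional and concerns the existence of small plans, with a factor that tends to zero. Lazarski and Fisac (2026) identify a tractable class in which one human action reveals the goal.

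**POMDP Algorithms.** The correspondence between $\alpha$-vectors and controller nodes is standard (Hansen, 1998). Proposition 1 adapts the usual policy-graph improvement argument (see Pajarinen and Peltonen, 2011). Recursion (2) resembles the finite belief spaces of deterministic POMDPs (Littman, 1996), and we use it only as a starting point. Hsu et al. (2007) relate point-based planning to covers of optimally reachable beliefs. Van der Vegt et al. (2023) prove that almost-sure reachability in multi-environment MDPs can require exponential memory. In those models the hidden parameter fixes the law of the observations. In CIRL the players choose that law, so a lower bound must defeat every signaling convention.

**Bounded Memory.** Alon et al. (2010) show that a memory-limited allocator offered random choices cannot avoid collisions. One stage of our game rests on the same phenomenon. Its analysis uses the standard rectangle and information arguments of communication complexity (Bar-Yossef et al., 2004). Our addition is the second-moment contraction that makes stages compose despite signaling. Replacing real observations with simulated ones is familiar from adaptivity gaps (Gupta et al., 2017), and our levels resemble the logarithmic method of Bentley and Saxe (1980).

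## 6 Discussion

### 6.1 CIRL vs IRL

In Algorithm 1, **H** responds to the set that **R** currently holds, even if it was resampled. A human with a fixed policy makes no such adjustment, and the guarantee fails.

**Proposition 2.** *For every $k$ and $\varepsilon\in(0,1)$, there is a game with $k$ parameters, $O(k)$ states and actions, and a fixed human policy depending only on $(x,\theta)$, with the following property. The best robot earns at least $1-\varepsilon$ against this policy, while every $N$-node plan graph earns at most $(2+\ln N)/\sqrt{\varepsilon k}$.*

With $\varepsilon=0.1$ and $\ln N=k^{0.4}$, this value tends to zero. With the same $N$, Theorem 2 gives constant value in every polynomial-size CIRL game with $V^*\ge0.9$, once $k$ is large.

### 6.2 CIRL with Suboptimal Humans

Malik et al. also allow the maximum in (1) to be replaced by an average under a human policy that depends on her Q-values. By backward induction, this can only lower the vectors of a given graph. The bound on $V_N$ in Theorem 1 therefore holds for every such model. For a Boltzmann human, the optimal value tends to $V^*$ as her rationality parameter grows, so the gap persists for sufficiently rational humans.

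Discounting does not change the ratio either. We can pad all plays of the conveyor game to the same length, which multiplies every value by the same factor.

### 6.3 Limitations

Theorem 1 bounds the computed value function and the plan that it represents. It does not bound a robot that tracks its exact belief and replans online. Theorem 2 is existential, and its guarantee weakens when $V^*$ is small. Two questions remain open: the exact constant in the exponent, and whether the left inequality of Theorem 3(a) extends to polynomial $N$.

## Appendix A: Proofs

Logarithms in information quantities are natural. We write $D(\nu\|P)=\sum\nu\ln(\nu/P)$, and $\mathrm{kl}(y\|p)$ for its Bernoulli case. We use the chain rule, convexity, data processing, Pinsker's inequality $2(y-p)^2\le\mathrm{kl}(y\|p)$, and the variational inequality
$$\mathbb E_\nu f\le D(\nu\|P)+\ln\mathbb E_Pe^f.\tag{3}$$

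We also use the following standard fact. Let $Y=(Y_i)$ be independent Bernoulli$(p)$ bits, let $U$ take at most $M$ values, and put $y_i=\Pr[Y_i=1\mid U]$. Then
$$\sum_i\mathbb E\,\mathrm{kl}(y_i\|p)=\sum_iI(Y_i;U)\le I(Y;U)\le\ln M.\tag{4}$$

### A.1 Proof of Proposition 1

Take a graph of value $V_N$, and fix a maximizing action $a(u,\theta)$ in (1). Let $w_u(\theta)$ be the probability that the parameter is $\theta$ and play visits $u$. Give PBVI one point per node, with belief proportional to $w_u$, or an arbitrary belief if $w_u=0$. Let $\alpha'_u$ be the vector that it computes there.

One available update copies the action and successors of $u$. Hence, for a nonterminal node $u$ at $x$,
$$w_u\cdot\alpha'_u\ge\sum_{\theta,x'}w_u(\theta)\,T(x'\mid x,a(u,\theta),a^R_u)\,\alpha'_{v_u(a(u,\theta),x')}(\theta).$$
Summed over nonterminal $u$, the right side equals $\sum_{v\ne\rm root}w_v\cdot\alpha'_v$. Canceling common terms gives
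$$b\cdot\alpha'_{\rm root}\ge\sum_{u\text{ terminal}}w_u\cdot\alpha_u=V_N.$$
The computed vectors form a graph with at most $N$ nodes, so equality holds. ∎

### A.2 Proof of Theorem 1

**Lemma 1.** *Let $Y_1,\dots,Y_q$ be independent and finitely valued. Let $Z_j\ge0$ be a function of $Y_j$ with $\Pr[Z_j>0]\le y_j$, and put $Z_\infty=0$. Every stopping time $\tau\in[q]\cup\{\infty\}$ for $(Y_j)$ satisfies*
$$(\mathbb EZ_\tau)^2\le\sum_j(1/2+y_j)\,\mathbb EZ_j^2.$$

*Proof.* Put $w_{q+1}=0$ and $w_j=\mathbb E\max(Z_j,w_{j+1})$. Backward induction gives $\mathbb EZ_\tau\le w_1$. Let $\Delta=\mathbb E(Z_j-w_{j+1})_+$, so that
$$w_j^2-w_{j+1}^2=2w_{j+1}\Delta+\Delta^2.$$
Since $w(z-w)\le z^2/4$, the first term is at most $\mathbb EZ_j^2/2$. By Cauchy–Schwarz, $\Delta^2\le(\mathbb EZ_j)^2\le y_j\mathbb EZ_j^2$. Sum over $j$. ∎

**The optimal value.** Let **R** offer each ingredient the first time it is in stock in a stage. All these offers are valid. **H** takes the correct one. They fail only if some required ingredient is never in stock during its stage. This has probability at most $d(1-p)^q\le de^{-pq}=\varepsilon$.

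**The potential.** Fix a graph with at most $N$ nodes. Consider a node $u$ at the start of stage $\ell$, with filled slots $\pi\in[m]^{\ell-1}$. Define
$$\rho(u)=\mathbb E_\xi\,\alpha_u(\pi,\xi)^2,$$
where $\xi$ is a uniform completion of the recipe. Let $\rho_\ell$ be the maximum of $\rho(u)$ over all such nodes, or 0 if there are none. Stage $d+1$ means that all slots are filled, so $\rho_{d+1}\le1$. The graph's value is at most $\sqrt{\rho_1}$. It therefore suffices to prove
$$\rho_\ell\le(1/2+\varepsilon)\rho_{\ell+1}.\tag{5}$$

**Conditioning on the robot's memory.** Fix $u$ and $\pi$ as above. Run the graph from $u$ with a human who always waits. Let $Y_{ji}$ be the stock bit of ingredient $i$ in lap $j$, and write $Y_j=(Y_{ji})_i$. Let $U_j$ be the node at the empty step of lap $j$, and let $U=(U_1,\dots,U_q)$.

The node $U_{j+1}$ is a function of $(U_j,Y_j)$. Fixing $U$ therefore imposes a separate condition on each $Y_j$. Consequently $Y_1,\dots,Y_q$ are independent given $U$.

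Put $y_{ji}=\Pr[Y_{ji}=1\mid U]$. Let $o_{ji}$ be the probability, given $U$, of a valid offer of $i$ in lap $j$. The rules imply
$$o_{ji}\le y_{ji},\qquad\sum_{j,i}o_{ji}\le m.\tag{6}$$
We have $\mathbb Ey_{ji}=p$, and $U$ takes at most $N^q$ values. By Pinsker's inequality and (4),
$$\sum_{j,i}\mathbb Ey_{ji}^2=mqp^2+\sum_{j,i}\mathbb E(y_{ji}-p)^2\le mqp^2+\frac{q\ln N}2.\tag{7}$$

**The human's stopping problem.** Fix a recipe $(\pi,i,\eta)$. If the waiting run makes a valid offer of $i$ in lap $j$, let $v$ be the node that taking it would reach, and put $Z_j(i,\eta)=\alpha_v(\pi,i,\eta)$. Otherwise put $Z_j(i,\eta)=0$.

The node $v$ is well defined because the next stage begins with an empty step. Both $v$ and the offer are determined by $(U_j,Y_j)$, and neither depends on $\eta$. Hence
$$\mathbb E_\eta\,\mathbb E[Z_j(i,\eta)^2\mid U]\le o_{ji}\,\rho_{\ell+1}.\tag{8}$$

**H** earns nothing unless her first take is a valid offer of $i$. Until that take, play agrees with the waiting run. Fix a deterministic best response, and let $\tau$ be the lap in which it takes such an offer, or $\infty$ if it does not. Then $\tau$ is a stopping time for $(Y_j)$, and
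$$\alpha_u(\pi,i,\eta)=\mathbb EZ_\tau(i,\eta).$$
Jensen's inequality and Lemma 1, applied conditionally on $U$, give
$$\alpha_u(\pi,i,\eta)^2\le\mathbb E\sum_j(1/2+y_{ji})\,\mathbb E[Z_j(i,\eta)^2\mid U].$$
Average over $i$ and $\eta$, and use (8), (6) and (7):
$$\rho(u)\le\frac{\rho_{\ell+1}}m\,\mathbb E\sum_{j,i}\Big(\frac{o_{ji}}2+y_{ji}^2\Big)\le\Big(\frac12+qp^2+\frac{q\ln N}{2m}\Big)\rho_{\ell+1}.$$
Both $qp^2$ and $q\ln N/(2m)$ are at most $\varepsilon/2$. This proves (5). ∎

### A.3 Proof of Theorem 2

We first record three properties of Algorithm 1.

**(i) The table entries used are defined.** Every pair held by $\mathrm{BLOCK}(j,z_0)$ before it is abandoned is reachable from $z_0$ by $j$-main steps. This follows by induction on $j$: a subcall returns a pair in the support of $\mu_{j-1}$, and $(j-1)$-main steps are $j$-main. In particular, a level-$j$ call that returns preserves $\lfloor|S|/L^j\rfloor$ and returns a $j$-end. Level-0 calls leave $S$ unchanged unless it becomes empty.

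**(ii) At most one call of each level is ever abandoned.** When a level-$j$ call is abandoned, **H** has avoided an existing $i$-main action for some $i\le j$. That action is also $j$-main. Her part is disjoint from its part, so the new set has fewer than $L^j$ elements. Steps and lower-level calls preserve this inequality. No level-$j$ call is opened again.

**(iii) No table entry is consulted twice in one play.** Two returns at the same level are separated by a step, and the world state includes the time. After averaging over $\Phi$, we may therefore treat every consultation as a fresh draw.

**Lemma 2.** *For each fixed $\Phi$, Algorithm 1 is a plan graph with at most $n^{(8d+4)L}$ nodes.*

*Proof.* A node is the algorithm's configuration on arrival at a world state. The fallback for an empty set needs at most $n$ nodes. For any other configuration, take a history leading to it. Discard all steps inside level-0 calls or inside calls that have returned. We count the remaining steps.

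By (ii), for each $j\in[d]$ at most one level-$j$ call is open or abandoned. Each of its own steps starts from a $(j-1)$-end, so it lowers $\lfloor|S|/L^{j-1}\rfloor$. Returning subcalls preserve that number. Meanwhile $\lfloor|S|/L^j\rfloor$ stays fixed until abandonment. The call therefore makes at most $L$ steps of its own.

Each step of MAIN lowers the leading term of $|S|$ in base $L$, and nothing raises this term. It has at most $(d+1)(L-1)$ possible values. In total, at most $E=(2d+1)L-1$ steps remain.

Each remaining step directly follows a return. Record that call's level and final world state, together with the step's observation $(a,x')$. There are at most $n^4$ possible records. A returned call affects its caller only through its returned pair, which is determined by its level, starting pair and final world state. We can therefore replay the algorithm from the list of records. Any steps after the last record lie in a level-0 call and change only the world state.

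So the list and the current world state determine the configuration. The number of nodes is at most $2n^{4E}\cdot n+n\le n^{4E+4}$. ∎

We now compare two runs with a complying human.

- In the *live run*, each return uses a fresh draw. The run is killed if the draw removes $\theta$.
- In the *reference run*, each call returns its current pair without resampling. This run simply takes the steps of (2), so it earns $V^*$.

The *outcome* of a call is its final pair, together with a flag saying whether it returned or was abandoned. Fix $\theta$ and a level-$j$ call whose starting set contains $\theta$. Let $P$ be the law of its entire execution in the reference run. Let $Q^\circ$ be the subprobability law of its outcome in the live run. The usual rules for relative entropy apply to $Q^\circ$ after adding an outcome for killed runs.

For a law $\nu$ on executions, write $\nu^\circ$ for the law of the outcome. Let $A$ count the abandoned calls of level at least 1 in an execution, including the call itself. Put $c=-\ln(1-\lambda)/\lambda$.

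**Lemma 3.** *Every law $\nu$ supported within the support of $P$ satisfies*
$$D(\nu^\circ\|Q^\circ)\le(1+j/\lambda)\,D(\nu\|P)+c\,\mathbb E_\nu A.\tag{9}$$

*Proof.* We use induction on $j$. For a level-0 call, and also for a single step, $Q^\circ=P^\circ$. In these cases (9) is data processing.

*Composition.* Consider a bounded sequence of pieces, each satisfying (9) with coefficient $1+i/\lambda$, in which earlier outcomes determine the next piece. We claim that the whole sequence satisfies the same inequality, with $A$ summed over the pieces.

Let $P_t$ and $Q_t^\circ$ be the reference and live laws for piece $t$. Let $\nu_t$ be the law of its execution under $\nu$, given all earlier executions. The chain rule gives
$$D(\nu\|P)=\mathbb E_\nu\sum_tD(\nu_t\|P_t).$$
The chain rule for the sequence of outcomes conditions only on earlier outcomes. By convexity, conditioning on the full earlier executions can only increase each term. The divergence of the outcome sequence from its live law is thus at most $\mathbb E_\nu\sum_tD(\nu_t^\circ\|Q_t^\circ)$. Apply (9) to each term, and then data processing to pass to the final outcome. This proves the claim.

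Now let $j\ge1$, and let $Q'$ be the live law of the call's outcome just before its own final resampling. Up to that point, the call consists of steps and level-$(j-1)$ calls. Let $a_\nu$ be the $\nu$-probability that the call is abandoned. Composition gives
$$D(\nu^\circ\|Q')\le\Big(1+\frac{j-1}\lambda\Big)D(\nu\|P)+c\,(\mathbb E_\nu A-a_\nu).\tag{10}$$

*Resampling.* Let $z$ be the starting pair, write $\mu=\mu_j(z,\cdot)$, and let $\mu(x)=\sum_S\mu(x,S)$. Obtain $\bar\nu,\bar P,\bar Q$ from $\nu^\circ,P^\circ,Q'$ by forgetting $S$ in returned outcomes. Abandoned outcomes are kept whole.

In the reference run, **H** follows a sequence of $j$-main steps to its end exactly when its final set contains $\theta$. So for a returned outcome with $\theta\in S$,
$$P^\circ(x,S)=\mu(x,S),\qquad Q^\circ(x,S)=\bar Q(x)\,\frac{\mu(x,S)}{\mu(x)}.$$
It follows that
$$\frac{\nu^\circ(x,S)}{Q^\circ(x,S)}=\frac{\bar\nu(x)}{\bar Q(x)}\cdot\frac{\mu(x)}{\bar P(x)}\cdot\frac{\nu^\circ(S\mid x)}{P^\circ(S\mid x)}.$$
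On abandoned outcomes, $Q^\circ=Q'$. Taking expected logarithms gives
$$D(\nu^\circ\|Q^\circ)=D(\bar\nu\|\bar Q)+\sum_x\bar\nu(x)\ln\frac{\mu(x)}{\bar P(x)}+D(\nu^\circ\|P^\circ)-D(\bar\nu\|\bar P),\tag{11}$$
where the sum is over returned outcomes.

Let $a_P=1-\sum_x\bar P(x)$ be the reference probability of abandonment. Define $f=\ln(\mu(x)/\bar P(x))$ on returned outcomes and $f=-c$ on abandoned ones. By Hölder's inequality and concavity,
$$\mathbb E_{\bar P}e^{\lambda f}=\sum_x\bar P(x)^{1-\lambda}\mu(x)^\lambda+(1-\lambda)a_P\le(1-a_P)^{1-\lambda}+(1-\lambda)a_P\le1.$$
By (3), the sum in (11) is therefore at most $D(\bar\nu\|\bar P)/\lambda+ca_\nu$.

Data processing gives $D(\bar\nu\|\bar Q)\le D(\nu^\circ\|Q')$ and $D(\bar\nu\|\bar P)\le D(\nu^\circ\|P^\circ)\le D(\nu\|P)$. Since $1/\lambda\ge1$, (11) yields
$$D(\nu^\circ\|Q^\circ)\le D(\nu^\circ\|Q')+D(\nu\|P)/\lambda+ca_\nu.$$
Together with (10), this proves (9). ∎

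**Completing the proof.** Assume $V^*>0$, as otherwise there is nothing to show. Now let $P$ be the law of $\theta$ and the entire reference run. Take its outcome to be $\theta$ and the terminal world state, and let $Q^\circ$ be the corresponding live law.

The whole run consists of the draw of $\theta$, steps, and calls of level at most $d$. The draw of $\theta$ has the same law in both runs. By composition, (9) holds for the whole run with $j=d$. By (ii), $A\le d$.

Choose $\nu=rP/V^*$, the reference law weighted by the payoff. Since $r\le1$,
$$D(\nu\|P)=\mathbb E_\nu\ln r-\ln V^*\le\ln(1/V^*).$$
By Jensen's inequality and (9),
$$\ln\sum_{x,\theta}Q^\circ(x,\theta)\,r(x,\theta)\ \ge\ \mathbb E_\nu\ln r-D(\nu^\circ\|Q^\circ)\ \ge\ \ln V^*-\frac d\lambda\ln\frac1{V^*}-cd.$$
So the live run earns at least $V^*((1-\lambda)V^*)^{d/\lambda}$, counting killed runs as zero.

Payoffs are nonnegative, so by (iii) some fixed table $\Phi$ earns at least this much when **H** complies for as long as she can. Her best response earns no less. Lemma 2 bounds the size of the graph. ∎

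### A.4 Proof of Theorem 3

**(a)** Write $s=\ln N$ and $\kappa=\ln k/\ln s$. Since $s\le\sqrt k$, we have $\kappa\ge2$.

Suppose $s\ge\ln k$. Apply Theorem 1 with $\varepsilon=0.1$, $m=\lfloor s^2\rfloor$ and $d=\lfloor\kappa/2\rfloor\ge\kappa/4$. Then $m^d\le k$. For large $k$ we have $d\le\ln k\le s$, so $q=O(\ln^2s)$ and $s\le\varepsilon m/q$. The game has $O(dq^2k^4)\le k^5$ states. Hence
$$F_{0.1}(k,N)\le0.6^{\kappa/8}=k^{-\Omega(1/\ln s)}.$$

Now suppose $s\ge(\ln k)^3$. Apply Theorem 2 with $L=\lfloor s^{1/3}/60\rfloor$. For large $k$, its parameter $d$ satisfies $d\le\ln k$ and $d\le4\kappa$. Since $n\le k^5$, the logarithm of the required graph size is at most $60L(\ln k)^2\le s$. Hence
$$F_{0.1}(k,N)\ge0.9\cdot0.45^{8\kappa}=k^{-O(1/\ln s)}.$$

**(b)** For the right inequality, apply Theorem 1 with $m=\lfloor k^{1/d}\rfloor$. Here $q$ is a constant and $k^\beta=o(m)$. So $F_\varepsilon\le(1/2+\varepsilon)^{d/2}$ for large $k$.

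For the left inequality, apply Theorem 2 with $L=\lfloor k^{1/(d+1)}\rfloor+1$. Then $\lfloor\log_Lk\rfloor\le d$, and the logarithm of the required size is $O(L\ln k)=o(k^\beta)$. So
$$F_\varepsilon\ge(1-\varepsilon)^{1+d/\lambda}(1-\lambda)^{d/\lambda}.$$
As $\lambda\to0$, the last factor tends to $e^{-d}$. Choose $\lambda$ small, and then $\varepsilon$ small. ∎

### A.5 Proof of Proposition 2

Let $\theta$ be uniform on $[k]$ and put $p=\sqrt{\varepsilon/k}$. The game makes two passes over $[k]$. At position $i$ of pass $j$, **H** plays a bit $Y_{ji}$. It equals 1 if $i=\theta$, and is otherwise an independent Bernoulli$(p)$ bit. These actions do not affect the world state. Finally **R** names a guess $G\in[k]$, and the payoff is 1 if $G=\theta$.

With probability at least $1-kp^2=1-\varepsilon$, the only position with two ones is $\theta$. An unrestricted robot then guesses correctly.

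Fix an $N$-node graph. Let $\mathbb E_0$ denote expectation when all bits are independent Bernoulli$(p)$. The likelihood ratio of parameter $\theta$ against this law is $Y_{1\theta}Y_{2\theta}/p^2$. The graph therefore earns $\mathbb E_0[Y_{1G}Y_{2G}]/(kp^2)$.

Let $U$ be its node after the first pass, and put $y_i=\mathbb E_0[Y_{1i}\mid U]$. The guess is a function of $U$ and the second pass, which is independent of the first. Hence
$$\mathbb E_0[Y_{1G}Y_{2G}]=\mathbb E_0[y_GY_{2G}]\le2p+p\sum_i\mathbb E_0(y_i-2p)_+.$$
By (3), $y\le\mathrm{kl}(y\|p)+\ln(1+(e-1)p)\le\mathrm{kl}(y\|p)+2p$. So by (4), the last sum is at most $\ln N$. The graph earns at most $(2+\ln N)/(kp)=(2+\ln N)/\sqrt{\varepsilon k}$. ∎

## References

- Alon, N., Gurel-Gurevich, O., and Lubetzky, E. Choice-memory tradeoff in allocations. *Annals of Applied Probability*, 2010.
- Ananthakrishnan, N., Bedaywi, M., Jordan, M. I., Russell, S., and Haghtalab, N. Provably optimal learning algorithms for assistance games. arXiv:2607.08012, 2026.
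- Bar-Yossef, Z., Jayram, T. S., Kumar, R., and Sivakumar, D. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 2004.
- Bentley, J. L. and Saxe, J. B. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1980.
- Gupta, A., Nagarajan, V., and Singla, S. Adaptivity gaps for stochastic probing: Submodular and XOS functions. *SODA*, 2017.
- Hadfield-Menell, D., Dragan, A., Abbeel, P., and Russell, S. Cooperative inverse reinforcement learning. *NIPS*, 2016.
- Hansen, E. A. Solving POMDPs by searching in policy space. *UAI*, 1998.
- Hsu, D., Lee, W. S., and Rong, N. What makes some POMDP problems easy to approximate? *NIPS*, 2007.
- Lazarski, E. and Fisac, J. F. Corrigible assistance in one round: Pragmatic-pedagogic best response. arXiv:2607.27508, 2026.
- Littman, M. L. *Algorithms for Sequential Decision Making*. PhD thesis, Brown University, 1996.
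- Malik, D., Palaniappan, M., Fisac, J. F., Hadfield-Menell, D., Russell, S., and Dragan, A. D. An efficient, generalized Bellman update for cooperative inverse reinforcement learning. *ICML*, 2018.
- Pajarinen, J. and Peltonen, J. Periodic finite state controllers for efficient POMDP and DEC-POMDP planning. *NIPS*, 2011.
- Pineau, J., Gordon, G., and Thrun, S. Point-based value iteration: An anytime algorithm for POMDPs. *IJCAI*, 2003.
- van der Vegt, M., Jansen, N., and Junges, S. Robust almost-sure reachability in multi-environment MDPs. arXiv:2301.11296, 2023.
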